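# Relating the optimal constants in different Rényi uncertainty relations for projective measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three duality relations for conditional Rényi entropies lead to three uncertainty relations with quantum side information, of Petz, sandwiched and mixed type. We determine how far their constant can be improved for two projective measurements, if it is required to be stable under appending qubits measured in the BB84 bases. At matching orders, all three relations then have the same optimal constant, which is the best constant in a single operator inequality. In particular, at Petz order two no stable bound improves on the Maassen–Uffink overlap for any pair of projective measurements. Without the stability requirement, the optimal constants at this order are not additive. We also show that the mixed relation fails for every finite Petz order above two, and give a replacement that is optimal up to four bits for mutually unbiased bases.

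## I. Introduction

Uncertainty relations with quantum side information limit how well two separated observers can predict two different measurements. Throughout, systems are finite dimensional, logarithms are binary, and $P=\{P_x\}$ and $Q=\{Q_y\}$ are projective measurements on a system $A$. A state $\rho_{ABC}$ gives rise to

$$\rho_{XB}=\bigoplus_x\rho_x,\quad \rho_x=\operatorname{Tr}_{AC}\{P_x\rho_{ABC}\},\qquad \rho_{YC}=\bigoplus_y\operatorname{Tr}_{AB}\{Q_y\rho_{ABC}\}.$$

Let $c=\max_{x,y}\|P_xQ_y\|^2$ be the overlap. In terms of the entropies recalled in Section II, Tomamichel, Berta and Hayashi [1] list the relations

$$H^\downarrow_\alpha(X|B)+H^\downarrow_\beta(Y|C)\ge\log\tfrac1c,\qquad \alpha+\beta=2,\ \ \alpha,\beta\ge0,\tag{1}$$

$$\widetilde H^\uparrow_\alpha(X|B)+\widetilde H^\uparrow_\beta(Y|C)\ge\log\tfrac1c,\qquad \tfrac1\alpha+\tfrac1\beta=2,\ \ \alpha,\beta\ge\tfrac12,\tag{2}$$

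$$H^\uparrow_\alpha(X|B)+\widetilde H^\downarrow_\beta(Y|C)\ge\log\tfrac1c,\qquad \alpha\beta=1,\ \ 0\le\alpha\le2.\tag{3}$$

The first two come from [2] and [3], and the third from the duality discovered in [1]. (We use the squared overlap, as in [2]. This is stronger than the unsquared form printed in [1].) It is observed in [1] that the three relations differ even for classical side information. Without side information, (2) is the Maassen–Uffink relation [4], and the other two are weaker.

We ask what can replace $\log\frac1c$ for a given pair of measurements. For the von Neumann entropy, better constants were found by Coles and Piani [5] (see also [6]). McKinlay [7] obtained analogous improvements of bipartite sandwiched Rényi relations. Without side information, the best constant in (2) for two bases is given by an $\ell_p\to\ell_q$ norm (see, e.g., [8]). Schwonnek [9] used such norms to prove additivity of optimal Shannon uncertainty relations, and their completely bounded analogues are known to be multiplicative for completely positive maps [10]. The entropies in (1)–(3) belong to a three-parameter family [11], whose dualities and data-processing region have recently been classified [12]. To our knowledge, the optimal constants of the three relations have not been compared.

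Our main result, Theorem 5, is that for projective measurements these constants become equal once arbitrarily many BB84 qubits are appended. The orders are matched by the map $\alpha\mapsto2-\frac1\alpha$, which also governs the inequalities of [1, Cor. 4]. Thus any stable improvement of one relation improves all three, and the slack that (1) and (3) have without side information disappears. Section V draws consequences for the overlap. Section VI treats the restriction $\alpha\le2$ in (3).

## II. Conditional Rényi Entropies and Optimal Constants

The Petz and sandwiched divergences are

$$D_\alpha(\rho\|\sigma)=\frac{\log\operatorname{Tr}\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},\qquad \widetilde D_\alpha(\rho\|\sigma)=\frac{\log\operatorname{Tr}\{(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\}}{\alpha-1}.$$

One sets $H^\downarrow_\alpha(A|B)=-D_\alpha(\rho_{AB}\|1_A\otimes\rho_B)$ and $H^\uparrow_\alpha(A|B)=\sup_{\sigma_B}-D_\alpha(\rho_{AB}\|1_A\otimes\sigma_B)$, where $\sigma_B$ ranges over states. The entropies with a tilde are defined likewise, and the orders $0,1,\infty$ are limits. Negative powers are taken on the support. For a vector $\psi$, we write $\psi_{AB}$ and so on for the marginals of $|\psi\rangle\langle\psi|$. Maximally mixed states are denoted by $\pi$.

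We use the following standard facts (see [1]). All four entropies are non-increasing in $\alpha$, and they are non-negative if $A$ is classical. They satisfy data processing on $B$ for $\alpha\le2$ in the Petz case and for $\alpha\ge\frac12$ in the sandwiched case. Each pair of entropies in (1)–(3) is dual: on a pure tripartite state, the first entropy of $A|B$ and the second entropy of $A|C$ sum to zero. For the pair in (3) this holds for all $\alpha\ge0$ [1, Thm. 3].

For $t\in(0,1]$, define

$$\begin{aligned}
U^{00}_t&=H^\downarrow_{1+t}(X|B)+H^\downarrow_{1-t}(Y|C),&\quad U^{01}_t&=\widetilde H^\downarrow_{\frac1{1-t}}(X|B)+H^\uparrow_{1-t}(Y|C),\\
U^{10}_t&=H^\uparrow_{1+t}(X|B)+\widetilde H^\downarrow_{\frac1{1+t}}(Y|C),& U^{11}_t&=\widetilde H^\uparrow_{\frac1{1-t}}(X|B)+\widetilde H^\uparrow_{\frac1{1+t}}(Y|C).
\end{aligned}$$

Up to exchanging the two measurements and observers, these are all the sums in (1)–(3) other than the von Neumann one. The *optimal constant* $q^{ij}_t(P,Q)$ is the infimum of $U^{ij}_t$ over all $B$, $C$ and $\rho_{ABC}$. Pure states suffice, since handing a purifying system to $B$ cannot increase the first term.

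We first write the four sums in a common form, based on the minimax expression used in [3] to prove duality. Let $\mathcal P$ and $\mathcal Q$ be the pinchings by $P$ and $Q$. For a vector $\psi_{ABC}$, put

$$f_X(\sigma,\tau)=\langle\psi|\sigma_B^{-t}\otimes\tau_{AC}^t|\psi\rangle,\qquad f_Y(\sigma,\tau)=\langle\psi|\sigma_{AB}^{-t}\otimes\tau_C^t|\psi\rangle.$$

The reference operators $\sigma_{AB}$ and $\tau_{AC}$ range over the following sets:

- $\mathcal S_0=\{\mathcal Q(\psi_{AB})\}$, and $\mathcal S_1$ consists of the states $\sigma=\mathcal Q(\sigma)$ whose support contains that of $\psi_{AB}$.
- $\mathcal T_0=\{\mathcal P(\psi_{AC})\}$, and $\mathcal T_1$ consists of the states $\tau=\mathcal P(\tau)$.

By continuity, infima over $\mathcal S_1$ may be restricted to faithful states.

**Lemma 1.** *For a pure state $\psi_{ABC}$, $t\in(0,1]$ and $i,j\in\{0,1\}$,*

$$U^{ij}_t=\frac1t\log\frac{F_Y}{F_X},\qquad\text{where}\quad F_Z=\inf_{\sigma\in\mathcal S_i}\sup_{\tau\in\mathcal T_j}f_Z(\sigma,\tau).\tag{4}$$

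*The ratio $F_Y/F_X$ is unchanged if $\psi$ is rescaled.*

*Proof.* For a pure state $\varphi_{ZST}$, let $g(\sigma,\tau)=\langle\varphi|\sigma_S^{-t}\otimes\tau_T^t|\varphi\rangle$. The Schmidt decomposition across $ZS:T$ and Hölder's inequality give

$$g(\sigma,\varphi_T)=\operatorname{Tr}\{\varphi_{ZS}^{1+t}\sigma_S^{-t}\},\qquad \sup_\tau g(\sigma,\tau)=\big\|\sigma_S^{-t/2}\varphi_{ZS}\,\sigma_S^{-t/2}\big\|_{\frac1{1-t}}.$$

Hence the first entropy in $U_t^{ij}$, evaluated for $Z|S$, equals $-\frac1t\log g$. Here $\sigma$ is the marginal if $i=0$ and is minimized over if $i=1$. Likewise, $\tau$ is the marginal if $j=0$ and is maximized over if $j=1$.

Apply this to $\varphi=\sum_x|x\rangle\otimes P_x\psi$ with $(Z,S,T)=(X,B,AC)$. Then $\varphi_{AC}=\mathcal P(\psi_{AC})$ and $g=\langle\psi|\sigma_B^{-t}\otimes\mathcal P(\tau^t)|\psi\rangle$. Since $\mathcal P(\tau^t)\le\mathcal P(\tau)^t$, the supremum can be restricted to $\mathcal T_1$. The first term of $U_t^{ij}$ is therefore $-\frac1t\log F_X$.

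Next take $\varphi=\sum_y|y\rangle\otimes Q_y\psi$ with $(Z,S,T)=(Y,AB,C)$. Now $\varphi_{AB}=\mathcal Q(\psi_{AB})$ and $g=\langle\psi|\mathcal Q(\sigma^{-t})\otimes\tau_C^t|\psi\rangle$. Since $\mathcal Q(\sigma^{-t})\ge\mathcal Q(\sigma)^{-t}$ for faithful $\sigma$, the infimum can be restricted to $\mathcal S_1$. By duality, the second term of $U_t^{ij}$ is $\frac1t\log F_Y$.

Finally, $F_X$ and $F_Y$ are homogeneous in $\psi$ of the same degree. ∎

## III. An Operator Inequality

Call a pair of positive definite operators $(\sigma_{AB},\tau_{AC})$ *admissible* if $\sigma=\mathcal Q(\sigma)$ and $\tau=\mathcal P(\tau)$. For such a pair, set

$$\Delta_X=\sigma_B^{-1}\otimes\tau_{AC},\qquad\Delta_Y=\sigma_{AB}^{-1}\otimes\tau_C.$$

For $t\in(0,1]$, let $c_t=c_t(P,Q)$ be the smallest number such that

$$\Delta_X^t\le c_t^{\,t}\,\Delta_Y^t\tag{5}$$

for all $B$, $C$ and all admissible pairs. Equivalently, $c_t=\sup\|\Delta_X^{t/2}\Delta_Y^{-t/2}\|^{2/t}$. Without the pinching constraints and with constant one, (5) is the operator form of weak monotonicity due to Lin, Kim and Hsieh [13].

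**Lemma 2.** *The constant $c_t$ is non-decreasing in $t\in(0,1]$, and $c_1=c$. Moreover, $c_t(P,Q)=c_t(Q,P)$ and*

$$c_t(P\otimes P',Q\otimes Q')=c_t(P,Q)\,c_t(P',Q').$$

*Proof.* Monotonicity is the Löwner–Heinz theorem, and symmetry follows by inverting (5). The bound $c_1\le c$ is Lemma 10 in Appendix A with $u_x=c$ and $v_y=1$. For the converse, choose unit vectors $g\in\operatorname{ran}P_x$ and $h\in\operatorname{ran}Q_y$ with $|\langle g|h\rangle|^2=c$. Take $B$ and $C$ trivial, and let $\tau\to|g\rangle\langle g|$ and $\sigma\to|h\rangle\langle h|$.

For a pair admissible for the product measurements, apply (5) first to $A$ with side information $(B,A'C)$, and then to $A'$ with side information $(AB,C)$. Writing $c_t'=c_t(P',Q')$, we get

$$\sigma_B^{-t}\otimes\tau_{AA'C}^t\le c_t^{\,t}\,\sigma_{AB}^{-t}\otimes\tau_{A'C}^t\le(c_tc_t')^t\,\sigma_{AA'B}^{-t}\otimes\tau_C^t.$$

Product pairs show that $c_tc_t'$ cannot be lowered. ∎

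By continuity, (5) gives $f_X\le c_t^{\,t}f_Y$ on $\mathcal S_i\times\mathcal T_j$. Lemma 1 then yields

$$q^{ij}_t(P,Q)\ge\log\frac1{c_t}\ge\log\frac1c\qquad\text{for all } i,j.\tag{6}$$

## IV. Equivalence of the Uncertainty Relations

In (5), the reference operators and the test vector are independent. In (4), each reference operator is either fixed by the vector or optimized for it. To reverse the first inequality in (6), we have to remove both kinds of dependence.

Optimized references can be handled by local filters, an idea familiar from the theory of completely bounded norms [10].

**Lemma 3.** *Let $t\in(0,1]$, $i,j\in\{0,1\}$ and $0<\kappa<c_t^{\,t}$. There are an admissible pair of states $(\sigma,\tau)$, a unit vector $\psi_{ABC}$ and numbers $a,b>0$ with $a/b>\kappa$ such that*

$$\langle\psi|\omega_B^{-t}\otimes\tau_{AC}^t|\psi\rangle\ge a,\tag{7}$$

$$\langle\psi|\sigma_{AB}^{-t}\otimes\omega_C^t|\psi\rangle\le b.\tag{8}$$

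*Here (7) holds for $\omega_B=\sigma_B$ if $i=0$, and for every faithful state $\omega_B$ if $i=1$. Similarly, (8) holds for $\omega_C=\tau_C$ if $j=0$, and for every state $\omega_C$ if $j=1$.*

*Proof.* Choose an admissible pair and a vector $\psi$ such that $a=\langle\psi|\Delta_X^t|\psi\rangle$ and $b=\langle\psi|\Delta_Y^t|\psi\rangle$ satisfy $a/b>\kappa$. We may assume $|B|=|C|$, by enlarging the smaller system and extending its reference operator by the identity. We may normalize $\sigma$ and $\tau$, as this does not affect $a/b$. After a small perturbation of $\psi$, both $\psi_B$ and $\psi_C$ are faithful. The unit vectors

$$\zeta=a^{-1/2}\Delta_X^{t/2}\psi,\qquad\eta=b^{-1/2}\Delta_Y^{t/2}\psi$$

then have faithful marginals $\zeta_B$ and $\eta_C$.

Put $R=\zeta_B^{t/2}\sigma_B^{-t/2}$ if $i=1$, and $R=1_B$ otherwise. Put $L=\eta_C^{t/2}\tau_C^{-t/2}$ if $j=1$, and $L=1_C$ otherwise. Define

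$$\hat\psi=\big(R\otimes(L^\dagger)^{-1}\big)\psi,\qquad\hat\sigma=(R\sigma_{AB}^tR^\dagger)^{1/t},\qquad\hat\tau=(L\tau_{AC}^tL^\dagger)^{1/t}.$$

The new pair is admissible. By Epstein's theorem [14, 15], the map $\sigma\mapsto\operatorname{Tr}\{(R\sigma^tR^\dagger)^{1/t}\}$ is concave for $0<t\le1$. It is also invariant under unitaries on $A$, and averaging over these gives

$$\operatorname{Tr}\hat\sigma\le\operatorname{Tr}\{(R\sigma_B^tR^\dagger)^{1/t}\}=1.$$

In the same way, $\operatorname{Tr}\hat\tau\le1$.

The filter $L$ cancels in the expression

$$\langle\hat\psi|\omega_B^{-t}\otimes\hat\tau^t|\hat\psi\rangle=\langle\psi|R^\dagger\omega_B^{-t}R\otimes\tau^t|\psi\rangle.$$

This equals $a$ if $i=0$ and $\omega_B=\sigma_B$. If $i=1$, it equals $a\operatorname{Tr}\{\zeta_B^{1+t}\omega_B^{-t}\}\ge a$. Similarly, $R$ cancels in

$$\langle\hat\psi|\hat\sigma^{-t}\otimes\omega_C^t|\hat\psi\rangle=\langle\psi|\sigma^{-t}\otimes L^{-1}\omega_C^t(L^\dagger)^{-1}|\psi\rangle.$$

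This equals $b$ if $j=0$ and $\omega_C=\tau_C$. If $j=1$, it equals $b\operatorname{Tr}\{\eta_C^{1-t}\omega_C^t\}\le b$.

Scaling $\hat\sigma$ and $\hat\tau$ up to unit trace preserves both inequalities. Normalizing $\hat\psi$ rescales $a$ and $b$ by the same factor. ∎

For fixed references we need an ancilla. Let $P^{(m)}$ and $Q^{(m)}$ be obtained from $P$ and $Q$ by appending $m$ qubits, measured in the computational basis and in the Hadamard basis, respectively. These qubits alone have optimal constant $m$ in all four cases, as (6) and a basis state show.

We will use a superposition of three branches. Two heavy branches prescribe the two reference operators, while a light branch carries $\psi$. The ancilla makes the light branch dominate the entropies. Padding a state to prescribe one marginal is also used in the transfer principle of [12]. Here two overlapping marginals of one pure state must be controlled together.

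**Lemma 4.** *For $t\in(0,1]$ and $i,j\in\{0,1\}$,*

$$\limsup_{m\to\infty}\big[q_t^{ij}(P^{(m)},Q^{(m)})-m\big]\le\log\frac1{c_t(P,Q)}.$$

*Proof.* Take $\kappa,\sigma,\tau,\psi,a,b$ as in Lemma 3. Let $K=\max\{\|\sigma^{-1}\|,\|\tau^{-1}\|\}$, and fix $\varepsilon>0$ with $\delta=\varepsilon\sqrt K<1$.

*The state.* Write $N=2^m=2n$. Label the computational basis of the ancilla $A'$, and of a copy $C'$, by pairs $(k,\nu)$ with $k\in\{1,\dots,n\}$ and $\nu=\pm1$. Let $B'=\mathbb C^n$ and

$$\Phi=\frac1{\sqrt N}\sum_{k,\nu}|k,\nu\rangle_{A'}|k,\nu\rangle_{C'},\qquad\xi=\frac1{\sqrt N}\sum_{k,\nu}\nu\,|k,\nu\rangle_{A'}|k\rangle_{B'}|k,\nu\rangle_{C'}.$$

Let $\phi_{AB_0C}$ be a minimal purification of $\tau_{AC}$. Let $\chi_{ABB'C_0}$ be a minimal purification of $\sigma_{AB}\otimes\pi_{B'}$. On the systems

$$\hat A=A\otimes A',\qquad\hat B=(B\otimes B')\oplus B_0,\qquad\hat C=(C\oplus C_0)\otimes C',$$

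consider the unnormalized vector

$$\Psi=\Psi^0+\varepsilon\Psi^1,\qquad\Psi^0=(\phi+\chi)\otimes\Phi,\qquad\Psi^1=\psi\otimes\xi.$$

We estimate (4) for $\Psi$. The pinchings by $P^{(m)}$ and $Q^{(m)}$ are denoted by $\hat{\mathcal P}$ and $\hat{\mathcal Q}$.

*The marginals.* Let $\Pi$ be the projector onto the span of the vectors $|k,\nu\rangle_{A'}|k,\nu\rangle_{C'}$. The vectors $\phi$ and $\chi$ lie in orthogonal summands of both $\hat B$ and $C\oplus C_0$. Hence

$$\Sigma:=\hat{\mathcal Q}(\Psi^0_{\hat A\hat B})=\big[(\sigma\otimes\pi_{B'})\oplus\mathcal Q(\phi_{AB_0})\big]\otimes\pi_{A'},$$

$$\Theta:=\hat{\mathcal P}(\Psi^0_{\hat A\hat C})=\big[\tau\oplus\mathcal P(\chi_{AC_0})\big]\otimes\Pi/N.$$

Using that the two bases of $A'$ are unbiased, we also find

$$\hat{\mathcal Q}(\Psi^1_{\hat A\hat B})=\mathcal Q(\psi_{AB})\otimes\pi_{B'}\otimes\pi_{A'}\le K\Sigma,\qquad\hat{\mathcal P}(\Psi^1_{\hat A\hat C})=\mathcal P(\psi_{AC})\otimes\Pi/N\le K\Theta.$$

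For a positive map $\Lambda$ and a vector $w$, the function $\varphi\mapsto\langle w|\Lambda(|\varphi\rangle\langle\varphi|)|w\rangle^{1/2}$ is a seminorm. Its triangle inequality gives

$$(1-\delta)^2\Sigma\le\hat{\mathcal Q}(\Psi_{\hat A\hat B})\le(1+\delta)^2\Sigma,\qquad(1-\delta)^2\Theta\le\hat{\mathcal P}(\Psi_{\hat A\hat C})\le(1+\delta)^2\Theta.$$

From now on we replace $\mathcal S_0$ by $\{\Sigma\}$ and $\mathcal T_0$ by $\{\Theta\}$. By the Löwner–Heinz theorem, this changes each of $F_X$ and $F_Y$ by a factor between $(1-\delta)^{4t}$ and $(1-\delta)^{-4t}$.

*Lower bound on $F_X$.* The state $\Theta'=(\tau\oplus0)\otimes\Pi/N$ lies in $\mathcal T_1$ and satisfies $(\Theta')^t\le\Theta^t$. For either value of $j$, it therefore suffices to bound $\langle\Psi|\omega^{-t}\otimes(\Theta')^t|\Psi\rangle$ from below. Here $\omega=\Sigma_{\hat B}$ if $i=0$, and $\omega$ is any faithful state on $\hat B$ if $i=1$.

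Let $\omega_k$ be the compression of $\omega$ to $B\otimes|k\rangle$. In both cases $\sum_k\operatorname{Tr}\omega_k\le1$, and $\omega_k=\sigma_B/n$ if $i=0$. We obtain

$$\begin{aligned}
\langle\Psi|\omega^{-t}\otimes(\Theta')^t|\Psi\rangle&=\frac1{N^{1+t}}\sum_{k,\nu}\big\|(\omega^{-t/2}\otimes\tau^{t/2})(\phi+\nu\varepsilon\,\psi\otimes|k\rangle)\big\|^2\\
&\ge\frac{\varepsilon^2}{nN^t}\sum_k\langle\psi|\omega_k^{-t}\otimes\tau^t|\psi\rangle\ \ge\ \frac{\varepsilon^2a}{nN^t}\sum_k(\operatorname{Tr}\omega_k)^{-t}.
\end{aligned}$$

The first inequality uses the parallelogram law in $\nu$ and the operator Jensen inequality for $x^{-t}$. The second is (7). By convexity the last sum is at least $n^{1+t}$, and so

$$F_X\ge2^{-t}\varepsilon^2a.\tag{9}$$

*Upper bound on $F_Y$.* The state

$$\Sigma'=\big[(1-\varepsilon)(\sigma\otimes\pi_{B'})\oplus\varepsilon\,\mathcal Q(\phi_{AB_0})\big]\otimes\pi_{A'}$$

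lies in $\mathcal S_1$ and satisfies $\Sigma^{-t}\le(\Sigma')^{-t}$. For either value of $i$, we thus have $F_Y\le\sup_\omega\|\Psi\|_\omega^2$, where

$$\|\varphi\|_\omega=\big\|\big((\Sigma')^{-t/2}\otimes\omega^{t/2}\big)\varphi\big\|.$$

Now $\omega=\Theta_{\hat C}$ if $j=0$, and $\omega$ is any state on $\hat C$ if $j=1$. In both cases $\operatorname{Tr}\omega\le2$, so every unit vector $\varphi$ satisfies $\langle\varphi|\omega^t|\varphi\rangle\le(2\|\varphi_{\hat C}\|)^t$.

The $\hat C$ marginal of $\phi\otimes\Phi$ has norm at most $1/N$, and the block of $(\Sigma')^{-1}$ acting on this vector has norm $O(N)$. For $\chi\otimes\Phi$, the corresponding bounds are $1/(nN)$ and $O(nN)$. Therefore $\|\Psi^0\|_\omega=O(1)$, with a constant independent of $m$ and $\omega$.

Let $\omega_{k\nu}$ be the compression of $\omega$ to $C\otimes|k,\nu\rangle$. Again $\sum_{k,\nu}\operatorname{Tr}\omega_{k\nu}\le1$, and $\omega_{k\nu}=\tau_C/N$ if $j=0$. Since $\xi_{C'}=\pi_{C'}$, the operator Jensen inequality for $x^t$, the bound (8) and concavity give

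$$\begin{aligned}
\|\Psi^1\|_\omega^2&\le\Big(\frac{nN}{1-\varepsilon}\Big)^t\frac1N\sum_{k,\nu}\langle\psi|\sigma^{-t}\otimes\omega_{k\nu}^t|\psi\rangle\\
&\le\Big(\frac{nN}{1-\varepsilon}\Big)^t\frac bN\sum_{k,\nu}(\operatorname{Tr}\omega_{k\nu})^t\ \le\ \Big(\frac n{1-\varepsilon}\Big)^tb.
\end{aligned}$$

By the triangle inequality, as $m\to\infty$,

$$F_Y\le(1+o(1))\,\varepsilon^2b\,\Big(\frac n{1-\varepsilon}\Big)^t.\tag{10}$$

We now combine (9) and (10), and account for the replacement of the marginals. The normalized state $\Psi$ satisfies

$$U_t^{ij}\le m+\frac1t\log\frac1\kappa+\log\frac1{1-\varepsilon}+8\log\frac1{1-\delta}+o(1).$$

Let $m\to\infty$, then $\varepsilon\to0$, and finally $\kappa\to c_t^{\,t}$. ∎

We can now state the main theorem.

**Theorem 5.** *Let $P$ and $Q$ be projective measurements and let $t\in(0,1]$. Then, for all $i,j\in\{0,1\}$,*

$$\lim_{m\to\infty}\big[q_t^{ij}(P^{(m)},Q^{(m)})-m\big]=q_t^{11}(P,Q)=\log\frac1{c_t(P,Q)}.$$

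*Proof.* Lemma 2 gives $c_t(P^{(m)},Q^{(m)})\le2^{-m}c_t(P,Q)$. By (6), every term of the sequence is thus at least $\log\frac1{c_t}$, and Lemma 4 identifies the limit. For $i=j=1$, the vector of Lemma 3 already has $F_X\ge a$ and $F_Y\le b$. Hence $q_t^{11}\le\frac1t\log\frac1\kappa$ for every $\kappa<c_t^{\,t}$, and (6) completes the proof. ∎

Projectivity cannot be dropped. Let $A$ be one-dimensional, let the first measurement output a sample of a distribution $p$ with unequal positive entries, and let the second be trivial. The limit is then $H_{1+t}(p)$ for $j=0$ and $H_{1/(1-t)}(p)$ for $j=1$, and these differ.

## V. Some Consequences for the Overlap

Call a function $g$ on pairs of projective measurements *stable* if $g(P^{(m)},Q^{(m)})\ge g(P,Q)+m$ for all $P$, $Q$ and $m$. This covers every bound that is superadditive under tensor products and equals one bit for the BB84 bases. In particular, it covers $\log\frac1c$ and $\log\frac1{c_t}$.

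**Corollary 6.** *Let $t\in(0,1]$. For each of the four sums $U^{ij}_t$, the largest stable state-independent lower bound is $\log\frac1{c_t}$. In particular, no stable lower bound on*

$$H_2^\downarrow(X|B)+H_0^\downarrow(Y|C)\qquad\text{or}\qquad H_2^\uparrow(X|B)+\widetilde H^\downarrow_{1/2}(Y|C)\tag{11}$$

*exceeds $\log\frac1c$ for any pair of projective measurements.*

*Proof.* A stable lower bound satisfies $g(P,Q)\le q_t^{ij}(P^{(m)},Q^{(m)})-m$ for every $m$. Now apply Theorem 5, the bound (6) and $c_1=c$. ∎

For $t<1$ we have no closed formula for $c_t$, but interpolation gives an explicit improvement of all three relations. We say that the overlap is *isolated* if $c<1$ and $\|P_xQ_y\|^2=c$ for exactly one pair $(x_0,y_0)$. This is the generic situation for two bases in dimension at least three.

**Corollary 7.** *Let $0<t<1$ and $s=\frac t{1-t}$. Let $u=\sum_xu_xP_x$ and $v=\sum_yv_yQ_y$ be positive definite, with $\|P_xQ_y\|^2\le u_xv_y$ for all $x,y$. Then, for all states and all $i,j$,*

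$$U_t^{ij}\ge\log\frac1{c_t}\ge-\frac2s\log\big\|u^{s/2}v^{s/2}\big\|.\tag{12}$$

*If the overlap is isolated, then $c_t<c$.*

*Proof.* For an admissible pair, consider

$$G(z)=u^{w(z)}\Delta_X^{z/2}\Delta_Y^{-z/2}v^{w(z)},\qquad w(z)=\frac{t-z}{2(1-t)}.$$

Note that $u$ commutes with $\Delta_X$ and $v$ commutes with $\Delta_Y$. On the line $\operatorname{Re}z=0$, we therefore have $\|G(z)\|=\|u^{s/2}v^{s/2}\|$. On the line $\operatorname{Re}z=1$, Lemma 10 gives $\|G(z)\|\le1$. By the three-lines theorem,

$$\|\Delta_X^{t/2}\Delta_Y^{-t/2}\|=\|G(t)\|\le\|u^{s/2}v^{s/2}\|^{1-t},$$

which proves (12).

For the last claim, take $u_x=\max_y\|P_xQ_y\|$ and $v_y=\max_x\|P_xQ_y\|$. Both $u$ and $v$ have norm $\sqrt c$. Their top eigenspaces are the ranges of $P_{x_0}$ and $Q_{y_0}$, which intersect trivially because $c<1$. Hence $\|u^{s/2}v^{s/2}\|<c^{s/2}$. ∎

For two bases with overlaps $c_{xy}=\|P_xQ_y\|^2$, one may take $u_x=(\max_yc_{xy})^p$ and $v_y=(\max_xc_{xy})^{1-p}$ with $p\in[0,1]$. As $t\to0$, the right side of (12) tends to $\lambda_{\min}(-\log u-\log v)$. After maximizing over $p$, this is the bound of Coles and Piani [5].

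By Theorem 5 and Lemma 2, the sandwiched constant $q_t^{11}$ is additive, in line with [9, 10]. This fails for the two sums in (11).

**Corollary 8.** *Let $P$ and $Q$ be orthonormal bases with isolated overlap, and let $i\in\{0,1\}$. Then $q_1^{i0}(P,Q)>\log\frac1c$. Consequently, for all large $m$,*

$$q_1^{i0}(P^{(m)},Q^{(m)})<q_1^{i0}(P,Q)+m.$$

*Proof.* Let $\psi$ be a pure state, $\sigma\in\mathcal S_i$, $\tau=\mathcal P(\psi_{AC})$ and $p_x=\operatorname{Tr}\rho_x$. The Schmidt decomposition of $P_x\psi$ and the Cauchy–Schwarz inequality give

$$\langle\psi|P_x\Delta_X|\psi\rangle=\operatorname{Tr}\{\rho_x^2\sigma_B^{-1}\}\ge p_x^2.$$

Apply Lemma 10, extended by continuity, with $u_x=\max_yc_{xy}$ and $v_y=1$. This gives $cf_Y\ge f_X+\gamma$, where $\gamma=\sum_x(c/u_x-1)p_x^2$. Since $F_X\le1$, we obtain $U_1^{i0}\ge\log\frac1c+\log(1+\gamma)$.

Suppose that $U_1^{i0}\to\log\frac1c$ along a sequence of pure states. Then $\gamma\to0$, so $p_{x_0}\to1$, and the states approach products $|x_0\rangle\otimes\theta_{BC}$. The conditional von Neumann entropy is continuous uniformly in the dimension of the conditioning system [16]. Hence $H(Y|C)$ tends to the Shannon entropy of $(c_{x_0y})_y$. This exceeds $\log\frac1c$ because the overlap is isolated, which contradicts $U_1^{i0}\ge H(Y|C)$.

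The second claim now follows from Theorem 5. ∎

## VI. Orders Beyond Two

The duality behind (3) holds for all orders, but data processing for $H_\alpha^\uparrow$ fails when $\alpha>2$ [12, 15]. We show that the uncertainty relation fails as well, and determine the loss.

**Theorem 9.** *Let $2<\alpha<\infty$ and $S_\alpha=H_\alpha^\uparrow(X|B)+\widetilde H^\downarrow_{1/\alpha}(Y|C)$. For all projective measurements and all states,*

$$S_\alpha\ge\log\frac1c-\frac{\alpha-2}{\alpha-1}\log\min\Big\{|B|,\frac1c\Big\}.\tag{13}$$

*For any two mutually unbiased bases in dimension $d\ge2$, there is a state with $|B|=2$ and $S_\alpha<\log d$. Moreover, for these bases and every integer $2\le r\le d$, some state with $|B|=r$ attains (13) up to four bits.*

*Proof.* Put $V_\alpha=\sum_x|x\rangle\otimes\rho_x^{\alpha/2}$. The closed form in [1, Lem. 1] reads

$$(\alpha-1)H_\alpha^\uparrow(X|B)=-\alpha\log\operatorname{Tr}\Big\{\Big(\sum_x\rho_x^\alpha\Big)^{1/\alpha}\Big\}=-2\log\|V_\alpha\|_{2/\alpha}.\tag{14}$$

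Since $V_\alpha=\rho_{XB}^{(\alpha-2)/2}V_2$, Hölder's inequality for Schatten quasi-norms gives $\|V_\alpha\|_{2/\alpha}\le\|V_2\|_1$. Thus $(\alpha-1)H_\alpha^\uparrow(X|B)\ge H_2^\uparrow(X|B)$. We also have $\widetilde H^\downarrow_{1/\alpha}(Y|C)\ge\widetilde H^\downarrow_{1/2}(Y|C)\ge0$. It follows that $(\alpha-1)S_\alpha\ge U_1^{10}\ge\log\frac1c$, which is (13) with $1/c$ in place of the minimum.

For the bound in terms of $|B|$, let $z=\alpha-1$ and consider the $\alpha$-$z$ divergence

$$\mathbb D(\rho\|\sigma)=\log\big\|\rho^{\alpha/2z}\sigma^{-1}\rho^{\alpha/2z}\big\|_z.$$

The $\alpha$-$z$ divergences satisfy data processing for $\alpha\ge2$ and $\alpha-1\le z\le\alpha$ [17]. Also, $\mathbb D\le D_\alpha$ by the Araki–Lieb–Thirring inequality. Purify $\rho_{ABC}$ on a system $E$, and let $W=\sum_y|y\rangle\otimes Q_y$. Following the argument of [2], we find for every faithful state $\sigma_{ABE}$ that

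$$D_\alpha(W\rho_{ABE}W^\dagger\|1_Y\otimes\sigma)\ge\mathbb D(\rho_{ABE}\|\mathcal Q(\sigma))\ge\mathbb D(\rho_{XB}\|1_X\otimes\sigma_B)+\log\frac1c.\tag{15}$$

The first step uses $\mathcal Q(\sigma^{-1})\ge\mathcal Q(\sigma)^{-1}$. The second uses data processing and $\mathcal Q(P_x)\le c\,1_A$.

Let $G=\rho_{XB}^{\alpha/z}$ and $Z=G^{1/2}\sigma_B^{-1}G^{1/2}\ge G$. By Hölder's inequality,

$$\operatorname{Tr}\{\rho_{XB}^\alpha\sigma_B^{-1}\}=\operatorname{Tr}\{G^{z-1}Z\}\le\|Z\|_z^z.$$

Using the state proportional to $\sigma_B^{1/z}$ in the definition of $H_\alpha^\uparrow$, we get

$$-H_\alpha^\uparrow(X|B)\le\log\|Z\|_z+\log\operatorname{Tr}\sigma_B^{1/z}\le\mathbb D(\rho_{XB}\|1_X\otimes\sigma_B)+\frac{\alpha-2}{\alpha-1}\log|B|.$$

By duality, the infimum over $\sigma$ of the left side of (15) is $\widetilde H^\downarrow_{1/\alpha}(Y|C)$. This proves (13).

For the examples, let $|0\rangle,\dots,|d-1\rangle$ be the basis $Q$. Let $\ell=r-1$ and $0<p\le1$. With probability $1-p$, prepare $|00\rangle_{AB}$. For each $k=1,\dots,\ell$, prepare $(|00\rangle+|kk\rangle)/\sqrt2$ with probability $p/\ell$. A classical register $C$ records the choice, so that

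$$\widetilde H^\downarrow_{1/\alpha}(Y|C)=\frac\alpha{\alpha-1}\log\big(1-p+2^{1-1/\alpha}p\big).$$

We have $\rho_{AB}=\sum_{k,k'}\Gamma_{kk'}|kk\rangle\langle k'k'|$. The nonzero entries of $\Gamma$ are $\Gamma_{00}=1-\frac p2$ and $\Gamma_{0k}=\Gamma_{k0}=\Gamma_{kk}=\frac p{2\ell}$ for $k\ge1$. By unbiasedness, $J_x=\operatorname{diag}_k(\sqrt d\,\langle x|k\rangle)$ is unitary, and $\rho_x=J_x\Gamma J_x^\dagger/d$. Hence $\sum_x\rho_x^\alpha=d^{1-\alpha}\operatorname{diag}(\Gamma^\alpha)$.

Let $\lambda\ge\frac12$ be the largest eigenvalue of $\Gamma$, and let $w$ be its positive unit eigenvector. By symmetry, $w$ lies in the span of $|0\rangle$ and $\ell^{-1/2}\sum_{k\ge1}|k\rangle$. On this span, $\Gamma$ has diagonal entries $1-\frac p2\ge\frac p{2\ell}$, so $w_0^2\ge\frac12$. For $k\ge1$ we have $\lambda w_k\ge\frac p{2\ell}w_0$, and therefore

$$(\Gamma^\alpha)_{kk}\ge\lambda^\alpha w_k^2\ge2^{-\alpha-1}p^2/\ell^2.$$

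Together with $(\Gamma^\alpha)_{00}\ge\Gamma_{00}^\alpha$ and (14), this gives

$$S_\alpha\le\log d-\frac\alpha{\alpha-1}\log\frac{1-\frac p2+2^{-1-1/\alpha}\,p^{2/\alpha}\,\ell^{1-2/\alpha}}{1-p+2^{1-1/\alpha}p}.$$

For $\ell=1$ and small $p$, the last fraction exceeds one because $2/\alpha<1$. For $p=1$, it is at least $\frac14(1+\ell^{1-2/\alpha})\ge\frac14r^{1-2/\alpha}$. The gap to (13) is then at most $\frac{2\alpha}{\alpha-1}<4$. ∎

## Appendix A: A Weighted Operator Inequality

The following lemma refines [13, Lem. 1] for admissible pairs. The proof adapts the factorization used there.

**Lemma 10.** *Let $u=\sum_xu_xP_x$ and $v=\sum_yv_yQ_y$ be positive definite, with $\|P_xQ_y\|^2\le u_xv_y$ for all $x,y$. Then every admissible pair satisfies*

$$\big\|u^{-1/2}\Delta_X^{1/2}\Delta_Y^{-1/2}v^{-1/2}\big\|\le1,\qquad\text{that is,}\qquad u^{-1}\Delta_X\le v\,\Delta_Y.$$

*Proof.* We have $\Delta_X^{1/2}\Delta_Y^{-1/2}=fe$, where $f=\tau_{AC}^{1/2}\tau_C^{-1/2}$ and $e=\sigma_B^{-1/2}\sigma_{AB}^{1/2}$. The operator $f$ commutes with each $P_x$, and $e$ commutes with each $Q_y$. Furthermore,

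$$\operatorname{Tr}_A\{f^\dagger f\}=1_C,\qquad\operatorname{Tr}_A\{ee^\dagger\}=1_B.$$

Take singular value decompositions

$$(u_xv_y)^{-1/2}P_xQ_y=\sum_k\lambda_{xyk}|g_{xyk}\rangle\langle h_{xyk}|,$$

with $0<\lambda_{xyk}\le1$, $g_{xyk}\in\operatorname{ran}P_x$ and $h_{xyk}\in\operatorname{ran}Q_y$. Define the maps $E_{xyk}=\langle h_{xyk}|e$ from $AB$ to $B$, and $F_{xyk}=f|g_{xyk}\rangle$ from $C$ to $AC$. For fixed $x$ the vectors $h_{xyk}$ are orthonormal, and for fixed $y$ so are the vectors $g_{xyk}$. Hence

$$\sum_{y,k}E_{xyk}E_{xyk}^\dagger\le1_B,\qquad\sum_{x,k}F_{xyk}^\dagger F_{xyk}\le1_C.$$

For unit vectors $\zeta$ and $\eta$, write $\zeta_x=P_x\zeta$ and $\eta_y=Q_y\eta$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}
|\langle\zeta|u^{-1/2}fe\,v^{-1/2}|\eta\rangle|&\le\sum_{x,y,k}|\langle\zeta_x|E_{xyk}\otimes F_{xyk}|\eta_y\rangle|\\
&\le\sum_{x,y,k}\|(E_{xyk}^\dagger\otimes1_{AC})\zeta_x\|\,\|(1_{AB}\otimes F_{xyk})\eta_y\|\\
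&\le\Big(\sum_x\|\zeta_x\|^2\Big)^{1/2}\Big(\sum_y\|\eta_y\|^2\Big)^{1/2}=1.\qquad∎
\end{aligned}$$
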